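# The number of noisy moments at which the Padé poles lose a damped signal

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed finite sum of damped complex exponentials is observed at $n$ consecutive times in complex Gaussian white noise of variance $\sigma^2$, and the data are interpolated by $n/2$ exponentials. It is proved that, as $n\to\infty$, the data mask the signal, and that the transition occurs at $\sigma=n^{-1/2+o(1)}$. Fix $\varepsilon>0$. If $\sigma\le n^{-1/2-\varepsilon}$, each node of the signal attracts a Padé pole, with error $\sigma n^{1/2+o(1)}$ in probability. If $\sigma\ge n^{-1/2+\varepsilon}$, then with probability tending to one a fixed closed disc inside the unit circle contains as many poles as it would without the signal. If $\sigma\ge n^{-1/4+\varepsilon}$, in particular at any fixed noise level, the joint law of all the poles approaches the pure noise law in total variation. The main tool is a law of large numbers for logarithms of ratios of Gaussian Hankel determinants.

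*Key words and phrases:* complex moments; Padé approximants; Hankel pencils; random determinants; logarithmic potentials

## Introduction

Let $\xi_1,\dots,\xi_p$ be distinct points of the open unit disc $\mathbb D$, and let $c_1,\dots,c_p$ be nonzero complex numbers. The moments $s_k=\sum_j c_j\xi_j^k$ of the measure $S=\sum_j c_j\delta_{\xi_j}$ form a damped signal. We observe
$$\mathbf a_k=s_k+\sigma\nu_k,\qquad k=0,\dots,n-1,\qquad n=2m,$$
where the $\nu_k$ are independent standard complex Gaussian variables. Almost surely there is exactly one measure
$$\mathbf S_n=\sum_{j=1}^m\mathbf c_j\delta_{\boldsymbol\xi_j}$$
with these $n$ moments. The *Padé poles* $\boldsymbol\xi_j$ are the generalized eigenvalues of the Hankel pencil $(\mathbf a_{i+j+1}-z\mathbf a_{i+j})_{0\le i,j<m}$. Barone's $\mathsf P$-transform [3] estimates $S$ by averaging $\mathbf S_n$ over perturbed copies of the data.

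The recovery results of [3] keep $n$ fixed and let $\sigma\to0$. Barone also computes the mean of the pencil times its adjoint. He finds a noise term proportional to $n\sigma^2$, and warns that an excess of data might hide the signal [3, Theorem 3 and Section 2]. Bessis and Perotti [4] expected instead that, for very long records, the extraction of damped signals by Padé approximants would become independent of the signal-to-noise ratio.

We ask whether the poles do lose the signal, and at which $n$. The size of the noise matrix does not decide this, because the noiseless pencil is singular for $m>p$. What matters is the inverse of the noise matrix, which has to be estimated from both sides.

Throughout, $S$ is fixed, $n\to\infty$, and $\sigma>0$ may depend on $n$. For random variables, $X=n^{o(1)}$ means that $\log X/\log n\to0$ in probability. Inequalities involving $n^{o(1)}$ are read in the same way. For fixed $\varepsilon>0$ we prove the following.

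- Whatever $\sigma$ is, the error of the Padé approximant at a fixed point of $\mathbb D\setminus\{\xi_1,\dots,\xi_p\}$ is $\sigma n^{1/2+o(1)}$ (Theorem 4).
- If $\sigma\le n^{-1/2-\varepsilon}$, nodes and weights are recovered. The error in each node is $\sigma n^{1/2+o(1)}$, so it grows with the number of data (Theorem 5).
- If $\sigma\ge n^{-1/2+\varepsilon}$, then with probability tending to one the signal does not change the number of poles in a fixed closed disc of $\mathbb D$ (Theorem 6).
- If $\sigma\ge n^{-1/4+\varepsilon}$, no test based on the $m$ poles detects the signal asymptotically better than chance. For fixed $\sigma$ this holds for every square summable signal (Theorem 7).

The closest earlier results concern other regimes. Gilewicz and Pindor [7] treat rational functions at fixed order and small noise. The concentration of the noise poles near the unit circle is studied in [2] and [4]. Dostoglou and Valettas [6] prove clustering theorems for approximants of random series far from the diagonal. For functions with branch points, Costin, Dunne and Meynig [5] find a breakdown at an order proportional to $\log(1/\sigma)$, whereas here the order is $\sigma^{-2+o(1)}$. We know of no earlier proof of either side of the transition.

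Several tools are borrowed. Lemma 1 contains classical formulas of Heine and Christoffel [12], and the differential Fay and Toda identities of integrable systems (see [1]). Lemma 2 uses Wegner's averaging argument, which was applied to random Toeplitz matrices in [11]. Lemma 3 follows Nevanlinna's lemma on the logarithmic derivative [8]. The change of variables in Theorem 1 is modelled on Johansson's proof of the strong Szegő theorem [9].

Section 1 collects identities and bounds for Hankel determinants of the noise. Section 2 shows that their joint law is almost invariant under filtering. Section 3 determines the size of their ratios. The transition is established in Section 4, and the joint law of the poles is treated in Section 5.

## 1. Hankel determinants of the noise

Extend the noise to all $k\in\mathbb Z$. For a smooth function $f(w)$ on the unit circle $\mathbb T$, put $\nu(f)=\sum_k\hat f(k)\nu_k$. Means and $L^2$ norms of functions refer to normalized arc length. If a unitary operator $W$ on $L^2(\mathbb T)$ preserves smoothness, then $f\mapsto\nu(Wf)$ has the law of $\nu$. Rotations and multiplications by smooth unimodular functions are examples.

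Let $\mathcal P_m$ be the space of polynomials of degree less than $m$, and let $x_z(w)=w-z$. Define
$$H_m(G)=\big(\nu(Gw^{i+j})\big)_{0\le i,j<m},\qquad \tau_m(G)=\det H_m(G),\qquad u_m(G)=\log|\tau_m(G)|^2 .$$
The subscript $m$ is often omitted. With $\Delta$ the Vandermonde determinant, Heine's formula is
$$\tau_m(G)=\frac1{m!}\,\nu^{\otimes m}\Big(\Delta(w_1,\dots,w_m)^2\prod_iG(w_i)\Big).\tag{1}$$
Let $J_G(\chi)$ and $J^{(2)}_G(\chi)$ be the first two derivatives of $\tau(Ge^{t\chi})/\tau(G)$ at $t=0$. They are obtained by inserting $\sum_i\chi(w_i)$, or its square, in (1) and dividing by $\tau(G)$. In particular $J_G(1)=m$.

Put
$$\kappa=m^{-1}e^{\sqrt{\log m}},\qquad \Omega=\{|z|\le1-\kappa\},\qquad L(z)=-\log(1-|z|^2).$$
A *filter* is a product of a bounded number of factors $x_z^{\pm1}$ with $z\in\Omega$. A function $G$ is *tame* if it is rational of bounded degree and $m^{-C}\le|G|\le m^C$ on $\mathbb T$. Filters are tame.

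Constants may depend on these bounds, and $\Lambda$ denotes any quantity of the form $C\log^Cm$. We write $\mathrm{Av}_r$ for the average over $|t|=r$. All estimates below also hold at order $m+j$, for fixed $j$ and with the same $\kappa$.

**Lemma 1.** *Let $q_m$ be the monic orthogonal polynomial of degree $m$ for $f\mapsto\nu(Gf)$. Let $y$ and $k$ be Möbius functions with no pole on $\mathbb T$, and assume that $k$ has no zero there. Whenever the quantities involved are defined,*
$$\tau_m(Gx_z)=(-1)^mq_m(z)\tau_m(G),\qquad \tau_{m+1}(G/x_z)=(-1)^m\nu(Gq_m/x_z)\tau_m(G),\tag{2}$$
$$q_{m+1}(z)/q_m(z)=z-J_{m+1,G}(w)+J_{m,Gx_z}(w),\tag{3}$$
$$\frac{\tau(G(y-\alpha)(y-\beta))\,\tau(G)}{\tau(G(y-\alpha))\,\tau(G(y-\beta))}=1+\frac{J_{G(y-\alpha)}(y)-J_{G(y-\beta)}(y)}{\alpha-\beta},\tag{4}$$
$$\frac{\tau(Gk)\,\tau(G/k)}{\tau(G)^2}=1-\partial_s\partial_t\log\tau(Ge^{sk+t/k})\Big|_{s=t=0}.\tag{5}$$
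*Formulas (1) and (2) hold for any linear functional in place of $\nu$.*

*Proof.* The first formula in (2) is the determinantal formula for $q_m$. For the second, use the basis $1,\dots,w^{m-1},q_m$ for the rows and the basis $1,x_z,\dots,x_zw^{m-1}$ for the columns, and expand along the last row.

Let $\tilde q_m$ be the monic orthogonal polynomial for $Gx_z$. Christoffel's formula says that
$$x_z\tilde q_m=q_{m+1}-\frac{q_{m+1}(z)}{q_m(z)}\,q_m .$$
By (1) and (2), the coefficient of $w^{m-1}$ in $q_m$ is $-J_G(w)$. Comparing coefficients of $w^m$ gives (3). Taking $z=\alpha$, evaluating at $w=\beta$ and using (3) gives (4) for $y=w$.

If $y$ has denominator $d(w)$, the functions $d^{m-1}y^i$, $i<m$, form a basis of $\mathcal P_m$. So $\tau(G)$ is a constant multiple of the Hankel determinant of $f\mapsto\nu(Gd^{2m-2}f(y))$, and (4) follows in general. Letting $\beta\to\alpha$, with $k=y-\alpha$ and $G/k$ in place of $G$, gives (5). ∎

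**Lemma 2.** *Let $e_1,e_2,\dots$ be a basis of a subspace of $\mathcal P_m$, and let $|G|\ge\mu>0$ on $\mathbb T$. Then $M=(\nu(Ge_ie_j))$ is almost surely invertible. The kernel $K(\zeta,\zeta')=\sum e_i(\zeta)(M^{-1})_{ij}e_j(\zeta')$ satisfies*
$$P(|K(\zeta,\zeta')|>\rho)\le 12m/(\mu\rho)^2,\qquad \zeta,\zeta'\in\mathbb T .$$

*Proof.* The determinant $D=\det M$ is a polynomial in the vector $(\nu(Gw^k))_{k\le2m-2}$. Adding $c\,(\zeta^k)_k$ to this vector adds the rank one matrix $(c\,e_i(\zeta)e_j(\zeta))$ to $M$. A suitable sum of such matrices is invertible, so $D\not\equiv0$.

The vector has covariance at least $\mu^2I$. In law it is therefore the sum of $c\,(\zeta^k)_k$, with $c$ Gaussian of variance $\mu^2/2m$, and an independent vector. Let $\partial$ and $\partial'$ be the derivatives in the directions $(\zeta^k)_k$ and $(\zeta'^k)_k$. If a nonzero polynomial $F$ is affine in the first direction, then $\partial F/F$ is either $0$ or $1/(c-c_0)$ with $c_0$ independent of $c$. Hence
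$$P(|\partial F/F|>\rho)\le2m/(\mu\rho)^2,$$
and the same holds for $\partial'$. Apply this to the three ratios in
$$K(\zeta,\zeta')^2=\frac{\partial D}{D}\Big(\frac{\partial'D}{D}-\frac{\partial'\partial D}{\partial D}\Big).$$
The right side is read as $0$ if $\partial D\equiv0$. ∎

Take the whole space $\mathcal P_m$, and let $\zeta,\zeta'$ run over the $m$-th roots of unity. This gives
$$E\|H(G)^{-1}\|^{3/2}\le m^C\qquad\text{for tame }G.\tag{6}$$
For a filter $g$ and $z\in\Omega$, consider the matrices $(\nu(gw^if_j))$ with $(f_j)=(x_z,\dots,x_zw^{m-1})$ and with $(f_j)=(x_z,\dots,x_zw^{m-2},1)$. Their determinants are $\tau(gx_z)$ and $\pm\tau(g)$. They differ in one column, and both inverses obey a bound of the form (6). By Cramer's rule and Hölder's inequality, $|\tau(gx_z)/\tau(g)|^{\pm1}$ has mean at most $m^C$. Consequently
$$E|u(g)-u(g')|^2\le C\log^2m\qquad\text{for all filters }g,g'.\tag{7}$$

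Logarithmic derivatives are much smaller than (6) suggests.

**Lemma 3.** *Let $G$ be tame. Let $\chi$ be rational of bounded degree, with mean zero and $|\chi|\le1$ on $\mathbb T$. Then for $\rho>0$*
$$P(|J_G(\chi)|>\rho)\le\frac{\Lambda}{\rho},\qquad P(|J^{(2)}_G(\chi)|>\rho)\le\frac{\Lambda}{\sqrt\rho},\tag{8}$$
$$P(|J^{(2)}_G(\chi)|>\rho)\le\frac{\Lambda(1+\sqrt m\,\|\chi\|_2)}{\rho}+Ce^{-c\log^2m}.\tag{9}$$

*Proof.* By linearity and polarization we may assume that $\chi$ is real on $\mathbb T$. Put
$$\Phi(t)=\tau(Ge^{t\chi}),\qquad T=1+\mathrm{Av}_4\log^+|\Phi(t)/\Phi(0)| .$$
We first show that $ET^3\le\Lambda$.

Let $A$ be the compression to $\mathcal P_m$ of multiplication by $\chi$. Its trace is zero. By partial fractions, $f\mapsto\chi f-Af$ has bounded rank on $\mathcal P_m$. So for $j=\lceil\log m\rceil$ there is a subspace $V\subset\mathcal P_m$, of codimension at most $Cj$, on which $\chi^if=A^if$ for all $i\le j$. For $|t|=4$, the operator $f\mapsto e^{t\chi}f-e^{tA}f$ has bounded norm. Its norm on $V$ is at most $2\sum_{i>j}4^i/i!$, which is smaller than any negative power of $m$.

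Write $H(Ge^{t\chi})=H(G)e^{tA}(I+X)$. By (6) and Hölder's inequality, $E\|X\|\le m^C$ and $E\|X|_V\|\le Cm^{-3}$. Since $\Phi(t)/\Phi(0)=\det(I+X)$, bounding this determinant by the singular values of $X$ gives
$$\log^+|\Phi(t)/\Phi(0)|\le Cj\log(1+\|X\|)+m\log(1+\|X|_V\|).$$
As $\log^3(1+x)\le Cx$, we obtain $ET^3\le\Lambda$.

By Jensen's formula, $\Phi$ has at most $CT$ zeros in $|t|\le3$. Let $d(t)$ be the smaller of $1$ and the distance from $t$ to these zeros. The differentiated Poisson–Jensen formula gives
$$|\Phi'/\Phi|\le CT/d(t),\qquad |\Phi''/\Phi|\le CT^2/d(t)^2\qquad(|t|\le2).$$
On the segment $[-i,i]$, these two functions therefore exceed $\rho$ on sets of length at most $CT^2/\rho$ and $CT^2/\sqrt\rho$ respectively. For imaginary $t$ the function $e^{t\chi}$ is unimodular, so their laws do not depend on $t$. Averaging over the segment proves (8).

For (9) we average over a thin rectangle. The set of $|t|\le2$ where $|\Phi''/\Phi|>\rho$ has area at most $CT^3/\rho$. The value $\Phi''(t)/\Phi(t)$ is a fixed function of the Gaussian vector $(\nu(e^{t\chi}f_i))_i$, where $(f_i)$ is an orthonormal basis of
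$$G\,(\mathcal P_{2m}+\chi\mathcal P_{2m}+\chi^2\mathcal P_{2m}).$$
This space lies in the sum of $\mathcal P_{2m}$ and a space of bounded dimension. Hence the covariance is $I+Q$, with
$$\|Q\|_{HS}\le C|\mathrm{Re}\,t|\,(1+\sqrt m\|\chi\|_2).$$

Let $b^{-1}=(1+\sqrt m\|\chi\|_2)\log^2m$, and let $|\mathrm{Re}\,t|\le b$, $|\mathrm{Im}\,t|\le1$. Under the law at $0$, the logarithm of its density with respect to the law at $t$ has the form $o(1)+\sum_i\lambda_i(|\gamma_i|^2-1)$. Here the $\gamma_i$ are independent standard complex Gaussians and $\sum\lambda_i^2\le C\log^{-4}m$. By Bernstein's inequality this logarithm exceeds $1$ with probability at most $Ce^{-c\log^2m}$. Thus
$$P(|J_G^{(2)}(\chi)|>\rho)\le e\,P(|\Phi''(t)/\Phi(t)|>\rho)+Ce^{-c\log^2m}.$$
The rectangle has area $4b$, and averaging over it gives (9). ∎

## 2. Distribution of the filtered determinants

For a filter $g=\prod_jx_{z_j}^{\epsilon_j}$, with $\epsilon_j=\pm1$, define
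$$\mathcal E(g)=-\frac12\sum_{j,k}\epsilon_j\epsilon_k\log|1-z_j\bar z_k|=\frac12\sum_{l\ge1}\frac1l\Big|\sum_j\epsilon_jz_j^l\Big|^2,\qquad \hat u(g)=u(g)-\mathcal E(g).$$
Then $0\le\mathcal E(g)\le C\log m$ and $\mathcal E(x_z^{\pm1})=L(z)/2$.

**Theorem 1.** *Let $g_1,\dots,g_k$ be filters and let $z\in\Omega$. Suppose that $\Psi:\mathbb R^k\to\mathbb R$ satisfies $|\Psi(y)-\Psi(y')|\le\sum_ib_i|y_i-y_i'|$. Then, uniformly in $k$,*
$$\Big|E\Psi\big((\hat u(g_ix_z))_i\big)-E\Psi\big((\hat u(g_i))_i\big)\Big|\le\frac{\Lambda}{\sqrt{m\kappa}}\sum_ib_i .$$

The factor $\Lambda/\sqrt{m\kappa}$ is smaller than any negative power of $\log m$.

*Proof.* We may assume that $\Psi$ is smooth and, after a rotation, that $z\ge0$. For $0\le r\le z$ put
$$G_i=g_i\cdot(1-rw),\qquad y_i(r)=u(G_i)-\mathcal E(g_ix_r).$$
Then $y_i(0)=\hat u(g_i)$. Since $(1-zw)/x_z$ is unimodular, $y(z)$ has the law of $(\hat u(g_ix_z))_i$. We show that changing $r$ has almost the same effect as a flow which preserves the law of $\nu$.

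Fix $r$. Let $\psi=w/(1-rw)$ and $\bar\psi=1/(w-r)$, which are complex conjugates on $\mathbb T$. Put
$$v=w(\psi-\bar\psi),\qquad \mathcal Lf=vf'+\tfrac12w(\psi-\bar\psi)'f .$$
With $w=e^{i\phi}$ we have $\mathcal L=V\partial_\phi+\frac12\partial_\phi V$, where $V=2\,\mathrm{Im}\,\psi$ is real. So $\mathcal L$ generates a group of unitary changes of variable. A dot will denote the derivative at $t=0$ when $\nu$ is replaced by $\nu\circ e^{t\mathcal L}$.

We use the two identities
$$\sum_iv(w_i)\,\partial_i\Delta^2=\Delta^2\sum_{i\ne j}\frac{v(w_i)-v(w_j)}{w_i-w_j},$$
$$\frac{v(w)-v(w')}{w-w'}=\psi(w)+\psi(w')+r\psi(w)\psi(w')+r\bar\psi(w)\bar\psi(w').$$
Let $G=g\cdot(1-rw)$ be one of the $G_i$, and let $\alpha$ be the mean of $vG'/G$. Differentiating (1) gives
$$\dot\tau(G)/\tau(G)=m\big(2J_G(\psi)+\alpha\big)+R,\qquad R=J_G(\chi)+rJ^{(2)}_G(\psi)+rJ^{(2)}_G(\bar\psi),\tag{10}$$
where
$$\chi=vG'/G-\alpha+\tfrac12w(\psi-\bar\psi)'-2\psi-r\psi^2-r\bar\psi^2 .$$
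The function $\chi$ has mean zero, and $|\chi|\le C/(\kappa(1-r))$. Expanding in Fourier series, we find
$$\alpha=\sum_j\frac{\epsilon_jz_j}{1-rz_j}+\frac r{1-r^2},\qquad\text{so that}\qquad \mathrm{Re}\,\alpha=\partial_r\mathcal E(gx_r).$$

We have $|\psi|\le(1-r)^{-1}$ and $\|\psi\|_2\le(1-r)^{-1/2}$. Lemma 3 therefore gives
$$P(|R|>\rho)\le\Lambda A_r/\rho+Ce^{-c\log^2m},\qquad A_r=\frac1{\kappa(1-r)}+\frac{\sqrt m}{(1-r)^{3/2}} .$$
Both $\dot\tau/\tau$ and $J_G(\psi)$ have the form $\mathrm{tr}(H(G)^{-1}B)$, where $B$ is Gaussian with variances at most $m^C$. So (6) and the first equation in (10) give $E|R|^{5/4}\le m^C$. Use the tail bound for $\rho$ up to a large power of $m$, and this moment bound beyond it. We get $E|R|\le\Lambda A_r$.

The logarithmic derivatives along the flow and in $r$ are integrable. By Fubini's theorem, $u(G_i)$ is almost surely absolutely continuous in each of the two parameters. As the flow preserves the law of $\nu$,
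$$\sum_iE\big[\partial_i\Psi(y(r))\,\mathrm{Re}\,(\dot\tau(G_i)/\tau(G_i))\big]=0 .$$
On the other hand, (10) gives
$$y_i'(r)=-\mathrm{Re}\,\big(2J_{G_i}(\psi)+\alpha_i\big)=m^{-1}\mathrm{Re}\,\big(R_i-\dot\tau(G_i)/\tau(G_i)\big).$$
Therefore $|\partial_rE\Psi(y(r))|\le\Lambda m^{-1}A_r\sum_ib_i$. Finally,
$$\frac1m\int_0^{1-\kappa}A_r\,dr\le\frac{\log m}{m\kappa}+\frac2{\sqrt{m\kappa}}.\qquad∎$$

In particular, with $\ell_m=Eu_m(1)$, we have uniformly over filters
$$Eu_m(g)=\ell_m+\mathcal E(g)+o(1).\tag{11}$$

The bound (7) for first differences is of order $\log m$. Second differences are much smaller.

**Lemma 4.** *For a filter $g$ and $z,z'\in\Omega$,*
$$E\big|\hat u(gx_zx_{z'})-\hat u(gx_z)-\hat u(gx_{z'})+\hat u(g)\big|\le C\log\log m+C\log\frac2{|z-z'|},\tag{12}$$
$$E\big|u_{m+1}(gx_z)-u_m(gx_z)-u_{m+1}(g)+u_m(g)\big|\le C\log\log m.\tag{13}$$
*If $z=z'$ is a fixed point of $\mathbb D$, the left side of (12) is $O(\log\log m)$.*

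*Proof.* By (11), each expression has mean $o(1)$, so it is enough to bound its positive part. The expression in (12) is the same difference of $u$ plus $\log|1-z\bar z'|$, and this term is at most $\log2$. Now apply (8) to the right side of (4), with $y=w$.

By (2), the expression in (13) is $\log|q_{m+1}(z)/q_m(z)|^2$, and we apply (8) to (3).

For $z=z'$ use (5) with $k=x_z$. The mixed derivative in (5) is unchanged when the means are subtracted from $k$ and $1/k$. It is the polarization of $J^{(2)}-J^2$, so (8) applies again. ∎

We also need a local estimate which is uniform near the boundary. Let $1-|z|\ge2\kappa$. For $|t|\le1/2$ put
$$z_t=z+t(1-|z|)\in\Omega,\qquad k_t=x_{z_t}/x_z,$$
$$\Phi_\pm(t)=\frac{\tau((x_zk_t)^{\pm1})}{\tau(x_z^{\pm1})},\qquad \Theta_\pm(t)=\frac{\tau((x_zk_tk_{-t})^{\pm1})}{\tau(x_z^{\pm1})}.$$
These functions are holomorphic in $|t|<1$ and equal $1$ at $t=0$. Define
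$$D_t(g)=u(gk_tk_{-t})-u(gk_t)-u(gk_{-t})+u(g),$$
$$D_t^+=D_t(x_z),\qquad D_t^-=D_t\big(x_z/(x_{z_t}x_{z_{-t}})\big).$$
Then
$$D_t^\pm=\log|M_\pm(t)|^2,\qquad M_\pm(t)=\frac{\Theta_\pm(t)}{\Phi_\pm(t)\Phi_\pm(-t)}.\tag{14}$$

**Lemma 5.** *For fixed $0<\eta\le1/4$, uniformly in $1-|z|\ge2\kappa$,*
$$\mathrm{Av}_\eta\,E|D_t^\pm|^2\le C_\eta(\log\log m)^2 .$$

*Proof.* We have $k_t=1-ty$, where $y=(1-|z|)/x_z$ has mean zero and $|y|\le1$ on $\mathbb T$. Apply (4) with $\alpha=-\beta=1/t$, and then (8). This shows that the random variable $\mathrm{Av}_{1/2}\log^+|M_\pm|$ has $L^2$ norm $O(\log\log m)$.

The function $\tilde\Phi_\pm(t)=\tau((x_z/k_t)^{\pm1})/\tau(x_z^{\pm1})$ is also holomorphic and equals $1$ at $0$. By subharmonicity,
$$0\le\mathrm{Av}_{1/2}\log|\Phi_\pm|\le\mathrm{Av}_{1/2}\log|\Phi_\pm\tilde\Phi_\pm| .$$
Since $|k_t^{\pm1}|\le2$, (5) and (8) bound the $L^2$ norm of the right side by $O(\log\log m)$.

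By Jensen's formula, the Nevanlinna characteristic $T$ of $M_\pm$ at radius $1/2$ is at most
$$\mathrm{Av}_{1/2}\log^+|M_\pm|+2\,\mathrm{Av}_{1/2}\log|\Phi_\pm|.$$
As $M_\pm(0)=1$, the function $1/M_\pm$ has the same characteristic. The Green function of $|t|<1/2$, with any pole, has $L^2$ norm on $|t|=\eta$ at most $C_\eta$ times its value at $0$. The Poisson–Jensen formula therefore gives $\mathrm{Av}_\eta\log^2|M_\pm|\le C_\eta T^2$. ∎

## 3. Ratios of Hankel determinants

By (11), the mean of $u(x_z^{\pm1})$ grows by about $\frac12\log m$ as $z$ moves from a fixed point to the boundary of $\Omega$. We now show that, after averaging over the end point, the same growth occurs for a typical realization of the noise.

**Theorem 2.** *Fix $\xi\in\mathbb D$. There are deterministic probability measures $\omega=\omega_m$ on $\{\kappa\le1-|z|\le2\kappa\}$ such that $h(\xi)\le\int h\,d\omega$ for every subharmonic function $h$ on $\mathbb D$, and*
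$$E\Big|\int u_k(x_z^{\pm1})\,d\omega(z)-u_k(x_\xi^{\pm1})-\tfrac12\log m\Big|=o(\log m),\qquad k=m,\ m+1 .$$

*Proof.* Fix $0<\eta\le1/4$. Start a random walk at $\xi$ which moves from $z$ to $z_t$, with $t$ uniform on $|t|=\eta$. Stop it as soon as $1-|z|<2\kappa$, and let $\omega$ be the law of its end point.

The Laplacian of $L$ is at least $(1-|z|)^{-2}$, so each step increases $L$ by at least $\eta^2/16$ on average. Since $L\le\log m$ on $\Omega$, the mean number of steps is at most $16\eta^{-2}\log m$. Optional stopping gives the inequality for subharmonic functions.

We treat $k=m$, the other case being identical. For a filter $g$ put
$$Y^\pm(g)=\int\hat u(gx_z^{\pm1})\,d\omega(z)-\hat u(gx_\xi^{\pm1}).$$
Let $Y$ be either $Y^+$ or $Y^-$. Let $f(g)$ be $Y(g)/(\eta^2\log m)$ truncated to $[-1,1]$. Two properties of $f$ will be used.

First, $Y(gx_\zeta)-Y(g)$ is, up to sign, the integral of a second difference of the type (12) at $(\zeta,z)$ minus one at $(\zeta,\xi)$. Since $\log|\zeta-z|$ is subharmonic in $z$, (12) yields
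$$E|f(gx_\zeta)-f(g)|^2\le\frac{C_\eta}{\log m}\Big(\log\log m+\log\frac2{|\zeta-\xi|}\Big),\qquad\zeta\in\Omega.\tag{15}$$

Second, let $D(g)$ be a sum of boundedly many differences $\hat u(gg')-\hat u(gg'')$, plus a constant of size $O(\log m)$ that does not depend on $g$. Then, uniformly,
$$E[f(g)D(g)]=E[f(gx_\zeta)D(gx_\zeta)]+o(1).\tag{16}$$
Indeed, by (7), truncating $D$ at $\pm\log^3m$ changes each side by $O(1/\log m)$. After the truncation, Theorem 1 applies with $\sum b_i\le\Lambda$. The integral in $Y$ is an $L^1$ limit of averages over independent samples from $\omega$. This is allowed because Theorem 1 is uniform in the number of filters.

*The sum $Y^++Y^-$.* Let $z$ be in the support of $\omega$, and take $D(g)=\hat u(g)-\hat u(g/x_z)$. By (16), $E[f(1)D(1)]=E[f(x_z)D(x_z)]+o(1)$. By (7), (15) and the Cauchy–Schwarz inequality, replacing $f(x_z)$ by $f(1)$ costs $o(\log m)$. Hence
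$$E\big[f(1)\big(\hat u(x_z)+\hat u(1/x_z)-2\hat u(1)\big)\big]=o(\log m).$$
The same holds at $z=\xi$, by the last statement of Lemma 4. Integrating and subtracting gives
$$E\big[f(1)\big(Y^+(1)+Y^-(1)\big)\big]=o(\log m).\tag{17}$$

*The difference $Y^+-Y^-$.* We show that $U(z)=E[f(1)(u(x_z)-u(1/x_z))]$ is almost harmonic for the walk. By (14),
$$2\big(\mathrm{Av}_\eta U(z_t)-U(z)\big)=E[f(1)(I_+-I_-)]-\mathrm{Av}_\eta E[f(1)(D_t^+-D_t^-)],\tag{18}$$
where $I_\pm=\mathrm{Av}_\eta\log|\Theta_\pm|^2$. Subharmonicity gives $I_\pm\ge0$.

Put $d_l(t)=z_t^l+z_{-t}^l-2z^l$. This function has average zero on $|t|=\eta$, and there
$$|d_l|\le\eta^2(1-|z|)^2\,l(l-1)\Big(\frac{1+|z|}2\Big)^{l-2}.$$
By (11),
$$EI_\pm=\frac12\mathrm{Av}_\eta\sum_l\frac{|z^l+d_l|^2-|z|^{2l}}{l}+o(1)=\frac12\mathrm{Av}_\eta\sum_l\frac{|d_l|^2}l+o(1)\le C\eta^4+o(1),$$
with an absolute constant $C$. Since $|f|\le1$ and $I_\pm\ge0$, this bounds the first term on the right of (18).

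For the second term, note that $\mathcal E$ is a quadratic form in the exponents. So $D_t(g)$ differs from the same combination of $\hat u$ by a constant independent of $g$. Applying (16) with $\zeta=z_t$ and then with $\zeta=z_{-t}$ gives
$$E[f(1)D_t^-]=E[f(x_{z_t}x_{z_{-t}})D_t^+]+o(1).$$
The average
$$\mathrm{Av}_\eta\log\frac2{|z_t-\xi|}=\log\frac2{\max(|z-\xi|,\ \eta(1-|z|))}$$
is bounded in terms of $\eta$ and $\xi$. By (15), Lemma 5 and the Cauchy–Schwarz inequality, the second term in (18) is therefore
$$O\big((\log\log m)^{3/2}(\log m)^{-1/2}\big)+o(1)=o(1),$$
uniformly in $z$.

Thus $|\mathrm{Av}_\eta U(z_t)-U(z)|\le C\eta^4+o(1)$. Summing along the walk,
$$\big|E\big[f(1)\big(Y^+(1)-Y^-(1)\big)\big]\big|=\Big|\int U\,d\omega-U(\xi)\Big|\le(C\eta^2+o(1))\log m.\tag{19}$$

By the definition of $f$, we have $|Y(1)|\le f(1)Y(1)+\eta^2\log m$. So (17) and (19) give $E|Y(1)|\le(C\eta^2+o(1))\log m$, with $C$ absolute. Now let $\eta=\eta_m\to0$ sufficiently slowly. The theorem follows, because $\mathcal E(x_z^{\pm1})=(\frac12+o(1))\log m$ on the support of $\omega$. ∎

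**Theorem 3.** *Let $g$ be a fixed product of factors $x_z^{\pm1}$ with $z\in\mathbb D$, and let $j$ be a fixed integer. Then*
$$E\big|u_{m+j}(g)-u_m(1)-j\log m\big|=o(\log m).$$

*Proof.* *Step 1: $\ell_m-\ell_{m-1}\le(1+o(1))\log m$.* Let $z=1-\kappa$ and
$$f(w)=\sum_{k<m}z^kw^k\Big/\sum_{k<m}z^{2k}.$$
Then $f(z)=1$, $|f|\le C\kappa/|w-z|\le C$ on $\mathbb T$, and $\|f\|_2\le C\sqrt\kappa$.

Let $l_\zeta\in\mathcal P_m$ be the Lagrange polynomials at the $m$-th roots of unity $\zeta$. They satisfy $|l_\zeta|\le2/(m|w-\zeta|)$ and $\|l_\zeta\|_2=m^{-1/2}$. The triangle inequality gives $|\zeta-z|\,|fl_\zeta|\le C\kappa|l_\zeta|+2|f|/m$. Hence
$$\sum_\zeta\|fl_\zeta\|_2\le\frac{C\kappa}{\sqrt m}\sum_\zeta\frac1{|\zeta-z|}\le C\kappa\sqrt m\log m .$$

The basis $f,x_z,\dots,x_zw^{m-2}$ of $\mathcal P_m$ has determinant $\pm1$. Let $K$ be the kernel of Lemma 2 for $G=1$ and the subspace $x_z\mathcal P_{m-1}$. The Schur complement formula gives
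$$\frac{\tau_m(1)}{\tau_{m-1}(x_z^2)}=\nu(f^2)-\sum_{\zeta,\zeta'}K(\zeta,\zeta')\,\nu(fl_\zeta)\,\nu(fl_{\zeta'}).$$
By Lemma 2 and Hölder's inequality, the modulus of this ratio has mean at most
$$C\sqrt\kappa+C\kappa^2m^{3/2}\log^2m=m^{-1/2+o(1)}.$$
By (11), $Eu_{m-1}(x_z^2)=\ell_{m-1}+(2+o(1))\log m$. Jensen's inequality completes the step.

*Step 2: one ratio.* Put $X(z)=u_{m+1}(1/x_z)-u_m(x_z)$. By (2) with $G=1$,
$$X(z)=\log\Big|\nu\Big(\frac1{x_z}\Big)+\nu\Big(\frac{q_m-q_m(z)}{q_m(z)\,x_z}\Big)\Big|^2 .$$
The first term is Gaussian with variance $e^{L(z)}$, and involves only the $\nu_k$ with $k<0$. The second involves only those with $k\ge0$. Hence $P(X(z)<L(z)-\rho)\le e^{-\rho}$, and so $E(L(z)-X(z))^+\le1$.

Write $X\equiv X'$ when $E|X-X'|=o(\log m)$. For fixed $\xi\in\mathbb D$, Theorem 2 gives $X(\xi)\equiv\int X\,d\omega$. It follows that $E(\log m-X(\xi))^+=o(\log m)$. By (11) and Step 1,
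$$EX(\xi)=\ell_{m+1}-\ell_m+o(1)\le(1+o(1))\log m.$$
These two bounds together show that $X(\xi)\equiv\log m$.

*Step 3: all ratios.* The reversal $\nu_k\mapsto\nu_{2m-1-k}$ turns $X(0)$ into $u_{m+1}(1)-u_m(1)$. With (13), this gives $u_{m+1}(g)-u_m(g)\equiv\log m$ for every fixed $g$.

Put $\gamma(\xi)=u_m(x_\xi)-u_m(1)$. Lemma 4 gives $u_m(gx_\xi)-u_m(g)\equiv\gamma(\xi)$ for every fixed $g$. In particular $X(\xi)\equiv\log m-2\gamma(\xi)$, so $\gamma(\xi)\equiv0$ by Step 2. The theorem follows by changing the order, and removing the factors of $g$, one at a time. ∎

## 4. Identifiability of $S$ from many moments

Let $\tau^a$ be the Hankel determinant of the functional $a(f)=\sum_jc_jf(\xi_j)+\sigma\nu(f)$. The Padé poles are the zeros of $z\mapsto\tau^a_m(x_z)$. Put $\theta=1/(\sigma\sqrt m)$. For $I\subset\{1,\dots,p\}$ let
$$g_I=\prod_{j\in I}x_{\xi_j}^2,\qquad C_I=\Delta\big((\xi_j)_{j\in I}\big)^2\prod_{j\in I}c_j\ne0,$$
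$$F_I(z)=m^{|I|/2}\,\frac{\tau_{m-|I|}(g_Ix_z)}{\tau_m(1)},\qquad \tilde F_I(z)=m^{(|I|-1)/2}\,\frac{\tau_{m+1-|I|}(g_I/x_z)}{\tau_m(1)} .$$
These functions are holomorphic in $\mathbb D$. When (1) is expanded for the functional $a$, each $\xi_j$ occurs at most once, because of the factor $\Delta^2$. Therefore
$$F(z):=\frac{\tau^a_m(x_z)}{\sigma^m\tau_m(1)}=\sum_I\theta^{|I|}C_IF_I(z)\prod_{j\in I}(\xi_j-z),\tag{20}$$
$$\tilde F(z):=\frac{\tau^a_{m+1}(1/x_z)}{\sigma^{m+1}\sqrt m\,\tau_m(1)}=\sum_I\theta^{|I|}C_I\tilde F_I(z)\prod_{j\in I}(\xi_j-z)^{-1}.\tag{21}$$

The error of the Padé approximant is
$$e_n(z)=\sum_{j=1}^m\frac{\mathbf c_j}{z-\boldsymbol\xi_j}-\sum_{j=1}^p\frac{c_j}{z-\xi_j}.$$
Let $q=\prod_j(w-\boldsymbol\xi_j)$. The functionals $a$ and $\mathbf S_n$ agree on the polynomial $(q-q(z))/x_z$. Hence $a(q/x_z)/q(z)=e_n(z)+\sigma\nu(1/x_z)$, and (2) gives
$$e_n(z)=\sigma\sqrt m\,\tilde F(z)/F(z)-\sigma\nu(1/x_z),\qquad z\in\mathbb D.\tag{22}$$
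The last term is holomorphic in $\mathbb D$.

**Lemma 6.** *For each $I$ the following hold.*

1. *At a fixed point of $\mathbb D$, both $|F_I|$ and $|\tilde F_I|$ are $n^{o(1)}$. On a fixed compact subset of $\mathbb D$, their maxima are at most $n^{o(1)}$.*
2. *The mean counting measure of the zeros of $F_I$ converges vaguely in $\mathbb D$ to $dA/(2\pi(1-|z|^2)^2)$, where $dA$ is area.*
3. *On a fixed circle $\Gamma\subset\mathbb D$, $\min_\Gamma|F_I|=n^{o(1)}$.*

*Proof.* By Theorem 3, $E\big|\log|F_I(z)|\big|/\log m\to0$ for each $z$. By (7) the convergence is bounded, so it survives averaging over a circle $|z|=r$. Poisson's inequality then bounds the maximum on smaller discs. The same applies to $\tilde F_I$, which proves 1.

By (11), $E\log|F_I(z)|^2$ equals $L(z)/2$ plus a harmonic function plus a uniform $o(1)$. Applying $1/4\pi$ times the Laplacian proves 2.

For 3, choose $r<1$ with $\Gamma\subset\{|z|<r\}$. Write $F_I=Bh$ in this disc, where $B$ is a Blaschke product of the disc and $h$ has no zeros. By 1, $\max|h|\le n^{o(1)}$ and $|h(0)|\ge|F_I(0)|=n^{o(1)}$. Harnack's inequality gives $\min_\Gamma|h|=n^{o(1)}$. By 2, the degree of $B$ is bounded in probability, and the probability of a zero within distance $t$ of $\Gamma$ is at most $Ct+o(1)$ for small $t$. So $1/\min_\Gamma|B|$ is bounded in probability. ∎

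**Theorem 4.** *For any sequence $\sigma=\sigma_n>0$ and any fixed $z\in\mathbb D\setminus\{\xi_1,\dots,\xi_p\}$,*
$$|e_n(z)|=\sigma n^{1/2+o(1)} .$$
*The pure noise case $p=0$ is included.*

*Proof.* Replace $\nu$ by $e^{i\phi}\nu$, with $\phi$ uniform and independent of $\nu$. The law is unchanged, and $F(z)$ becomes $\sum_{k=0}^pb_ke^{-ik\phi}$, where $b_k$ collects the terms of (20) with $|I|=k$.

By Lemma 6, $|b_k|\le\theta^kn^{o(1)}$. Equality holds for $k=0$ and $k=p$, where there is a single term. For a polynomial of degree $p$, both the maximum on $\mathbb T$ and the Mahler measure are within a factor $C_p$ of the largest coefficient. Hence $\big|\log(|F(z)|/\max_k|b_k|)\big|$ has bounded mean over $\phi$, and
$$|F(z)|=\max(1,\theta)^pn^{o(1)}.$$
The same argument applies to $\tilde F(z)$. Now use (22), in which the law of $\nu(1/x_z)$ does not depend on $n$. ∎

**Theorem 5.** *Let $\sigma\le n^{-1/2-\varepsilon}$, and fix $0<\beta<\varepsilon$. With probability tending to one, each disc $|z-\xi_j|<n^{-\beta}$ contains exactly one Padé pole. Label this pole $\boldsymbol\xi_j$. Then*
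$$|\boldsymbol\xi_j-\xi_j|=\sigma n^{1/2+o(1)},\qquad |\mathbf c_j-c_j|\le\sigma n^{1/2+o(1)} .$$
*Moreover, $|\mathbf S_n(N)-S(N)|\le\sigma n^{1/2+o(1)}$ for every fixed closed disc $N\subset\mathbb D$ with no $\xi_j$ on its boundary.*

*Proof.* Here $\theta\ge n^\varepsilon$. At $z=\xi_j$ the terms of (20) with $j\in I$ vanish, and the term in which $I$ omits only $j$ dominates the others. In $F'(\xi_j)$ the term $I=\{1,\dots,p\}$ dominates. By Lemma 6 and Cauchy's estimates, near $\xi_j$ we have
$$\theta^{-p}F(z)=b_0+b_1(z-\xi_j)+O\big(n^{o(1)}|z-\xi_j|^2\big),$$
with $|b_0|=\theta^{-1}n^{o(1)}$ and $|b_1|=n^{o(1)}$. On $|z-\xi_j|=n^{-\beta}$ the linear term dominates. By Rouché's theorem there is exactly one zero inside. Its distance from $\xi_j$ is $(1+o(1))|b_0/b_1|=\sigma n^{1/2+o(1)}$.

On the same circle, $|\theta^{-p}\tilde F|\le n^{\beta+o(1)}$ and $|\theta^{-p}F|=n^{-\beta+o(1)}$. Integrating (22) around it gives $|\mathbf c_j-c_j|\le\sigma n^{1/2+\beta+o(1)}$. With probability tending to one, two values of $\beta$ select the same pole. So $\beta$ may be taken arbitrarily small in this bound.

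On $\partial N$ the term $I=\{1,\dots,p\}$ dominates (20), by parts 1 and 3 of Lemma 6. Hence $|\tilde F/F|\le n^{o(1)}$ there. Integrating (22) around $\partial N$ proves the last claim. ∎

**Theorem 6.** *Let $\sigma\ge n^{-1/2+\varepsilon}$, and let $N\subset\mathbb D$ be a fixed closed disc. With probability tending to one, the data $(s_k+\sigma\nu_k)$ and the noise $(\sigma\nu_k)$ have the same number of Padé poles in $N$. In particular*
$$\limsup_{n\to\infty}P(N\text{ contains a Padé pole})\le\frac1{2\pi}\int_N\frac{dA}{(1-|z|^2)^2},$$
*so no choice of poles converges in probability to a node $\xi_j$.*

*Proof.* The poles of the noise are the zeros of $F_\emptyset$. By (20) and Lemma 6,
$$\max_{\partial N}|F-F_\emptyset|\le n^{-\varepsilon+o(1)},\qquad \min_{\partial N}|F_\emptyset|=n^{o(1)}.$$
Apply Rouché's theorem, and then part 2 of Lemma 6. ∎

**Remark.** Each pseudosample in the $\mathsf P$-transform of [3] is the signal plus Gaussian white noise of variance at least $\sigma^2$. If $\sigma\ge n^{-1/2+\varepsilon}$, Theorem 6 applies to every pseudosample. For a fixed number of pseudosamples, the number of poles collected in $N$ is then, with probability tending to one, what it would be without the signal.

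## 5. Joint distribution of the Padé poles

Theorem 6 leaves open the possibility that the many poles near $\mathbb T$ retain the signal. For larger $\sigma$ we exclude this too. Let $\Pi_s$ be the law of the set of all $m$ poles when the signal is $s=(s_k)$, and let $\Pi_0$ be the law for pure noise. For $\zeta=(\zeta_1,\dots,\zeta_m)$, let $d(s,\zeta)$ be the Euclidean distance from $(s_k)_{k<n}$ to the span of the vectors $(\zeta_j^k)_{k<n}$.

**Lemma 7.** *For every signal $s$ and every even $n$,*
$$\frac{d\Pi_s}{d\Pi_0}(\zeta)\ge e^{-d(s,\zeta)^2/\sigma^2}.$$

*Proof.* Let $V=(\zeta_j^k)$ be the $n\times m$ Vandermonde matrix. As in the proof of [3, Theorem 2], we use the change of variables $(\zeta,\gamma)\mapsto V\gamma$. It is almost everywhere $m!$ to one, and its complex Jacobian is $\pm\Delta(\zeta)^4\prod_j\gamma_j$. Up to a constant independent of $s$, the density of the poles is therefore
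$$|\Delta(\zeta)|^8\int_{\mathbb C^m}\prod_j|\gamma_j|^2\,e^{-\|V\gamma-s\|^2/\sigma^2}\,d\gamma .$$
Let $V\gamma^0$ be the orthogonal projection of $s$ on the range of $V$. The integral equals
$$e^{-d(s,\zeta)^2/\sigma^2}\int_{\mathbb C^m}\prod_j|\gamma_j+\gamma_j^0|^2\,e^{-\|V\gamma\|^2/\sigma^2}\,d\gamma .$$
The Gaussian weight is invariant under $\gamma\mapsto e^{i\phi}\gamma$, so the homogeneous parts of $\prod_j(\gamma_j+\gamma_j^0)$ are orthogonal. Keeping only the part of degree $m$ leaves the integral for $s=0$. ∎

**Theorem 7.** *The total variation distance between $\Pi_s$ and $\Pi_0$ tends to zero in each of the following cases.*

1. *The $s_k$ are the moments of $S$, and $\sigma\ge n^{-1/4+\varepsilon}$.*
2. *The signal is a fixed sequence with $\sum_k|s_k|^2<\infty$, and $\sigma$ is bounded away from zero.*

*Proof.* By Lemma 7 the distance is at most $\int\min(1,d(s,\zeta)^2/\sigma^2)\,d\Pi_0$. It suffices to show that $d(s,\zeta)/\sigma\to0$ in probability when $\zeta$ is the set of zeros of $z\mapsto\tau_m(x_z)$.

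Let $B$ be the Blaschke product of those $\zeta_j$ which lie in $\mathbb D$. Then $u_m(x_z)-\log|B(z)|^2$ is harmonic in $\mathbb D$, and $|B|\le1$. For fixed $\xi\in\mathbb D$, with the measure $\omega$ of Theorem 2, it follows that
$$-\log|B(\xi)|^2\ge\int u_m(x_z)\,d\omega(z)-u_m(x_\xi).$$
Theorem 2 now gives $|B(\xi)|\le n^{-1/4+o(1)}$.

In case 1, duality shows that $d(s,\zeta)$ is the supremum of $|\sum_jc_jf(\xi_j)|$ over the $f\in\mathcal P_n$ which vanish at every $\zeta_j$ and have $\|f\|_2\le1$. For such $f$, the quotient $f/B$ lies in the unit ball of the Hardy space $H^2$. Hence
$$d(s,\zeta)\le\sum_{j=1}^p\frac{|c_j|\,|B(\xi_j)|}{\sqrt{1-|\xi_j|^2}}\le n^{-1/4+o(1)},$$
which proves case 1.

Finite sums of damped exponentials are dense in $\ell^2$, and $d(s,\zeta)\le d(s',\zeta)+\|s-s'\|_{\ell^2}$. So $d(s,\zeta)\to0$ in probability for every $s\in\ell^2$, which proves case 2. ∎

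**Remark.** The loss is caused by exact interpolation. If $\sigma=n^{-1/5}$, the first $2p$ data alone determine the nodes and weights with an error of order $\sigma\to0$. Yet by Theorem 7, the $n/2$ poles computed from all the data cannot even reveal that a signal is present.

**Remark.** The factors $n^{o(1)}$ are not determined here, and we do not know whether the exponent $1/4$ in Theorem 7 can be replaced by $1/2$. No claim is made about the mean $E[\mathbf S_n]$, about nodes on or outside $\mathbb T$, about non-Gaussian noise, or about methods such as [10] which reduce the rank of the data matrix before computing poles.
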